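# Minimax Estimation of Heterogeneous Tensor Mixtures from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint clustering and estimation in a mixture of tensor normal distributions, where each component has a sparse low-rank mean and its own sparse separable precision matrix. For tensors with $d$ entries and longest side $d_{\max}$, Cai, Zhang and Sun proved local convergence of a sample-splitting expectation-conditional-maximization (ECM) algorithm. Their theorem needs $n\gtrsim d_{\max}\log d$ observations and an implicit separation condition. We show that this condition forces the squared distance $\Delta^2$ between components to be of order $d$. We then analyze the conditional updates on the full sample with a fixed penalty, and prove geometric convergence at separation $\Delta^2\gtrsim 1+p/n$, where $p$ is the effective number of parameters. The error bound for the precision matrices improves by a factor of order $\sqrt{d/d_{\max}}$, and no incoherence is required. For balanced tensors of order at least three, $n$ need not grow with the dimension. The rates are minimax optimal, up to an explicit remainder for the means. Under further signal conditions, a polynomial-time initializer removes the need for a starting value.

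**Keywords:** expectation conditional maximization; minimax rates; separable covariance; sparse CP decomposition; tensor clustering.

## 1 Introduction

Many studies record one multiway array per subject, and the subjects are far fewer than the entries. In the autism imaging study analyzed by Cai, Zhang and Sun (2025), henceforth CZS, each of 57 subjects contributes a $116\times116\times30$ array. When the subjects come from unknown subpopulations, one wants to recover the groups together with the mean and dependence structure of each.

For this task CZS proposed a tensor normal mixture with sparse CP means and component-specific sparse Kronecker precision matrices, fitted by a high-dimensional ECM algorithm (HECM). Their main result (Theorems 1 and 2) concerns a version that spends a fresh batch of $n/T$ observations on each of $T$ iterations. It gives geometric convergence to the relative error
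$$
\frac1\omega\sqrt{\frac{Ts_1\log d}{n}}+\max_m\sqrt{\frac{T(s_2+d_m)\log d}{nd_m}}.\tag{1}
$$
Here $d_m$ are the side lengths, $d=\prod_m d_m$, $\omega$ is the smallest CP weight, and $s_1,s_2$ are the sparsities of the mean and precision factors. The result requires $n/T\gtrsim(s_2+d_{\max})\log d$, which excludes data of the size above, and its penalties depend on the unknown current error. CZS left the full-sample analysis open.

Other work covers parts of this problem. Local EM theory for vectors goes back to Balakrishnan et al. (2017), with sparse versions by Yi and Caramanis (2015), Hao et al. (2018) and Cai et al. (2019). Bing et al. (2026) obtain nearly minimax rates under a common covariance when $n$ exceeds the dimension. Chen and Zhang (2021) obtain optimal clustering with unequal covariances in fixed dimension. For arrays, Mai et al. (2022) assume a common covariance, and Lyu and Xia (2022) cluster by low-rank means without estimating covariances. For a single population, Lyu et al. (2020) showed that each precision factor has effective sample size $nd/d_m$; Franks et al. (2026) and He and Cheng (2026) treat nonsparse factors. We know of no result that carries this gain over to a heterogeneous mixture.

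In this paper we prove such a result. With $p=d_{\max}+(s_1+s_2)\log d$, the comparison is as follows.

| | CZS | This paper |
|---|---|---|
| Data per iteration | fresh batch | full sample |
| Penalty | depends on the unknown error | fixed |
| Separation | forces $\Delta^2\gtrsim d$ | $\Delta^2\gtrsim1+p/n$ |
| Sample size for precisions | $n\gtrsim T(s_2+d_{\max})\log d$ | $n\gtrsim(d_{\max}/d)\min(p,d_{\max}^2)$ |
| Precision error | at least of order $\sqrt{Tp/(nd_{\max})}$ | $\sqrt{p/(nd)}$, minimax |
| CP factors | nearly orthogonal | well conditioned |

Several tools are borrowed. Contracting a weighted label loss uniformly over labelings is due to Lu and Zhou (2016) and Gao and Zhang (2022). Comparing the sample E-step with the one at the true parameter follows Bing et al. (2026). Lyu et al. (2020) observed that a population precision update is correct up to scale whatever the other factors are. We combine this with the argument of Rothman et al. (2008) and a side constraint as in Loh and Wainwright (2015). Our analysis of the mean updates adapts the descent argument of Luo and Tseng (1993), with a statistical tolerance as in Agarwal et al. (2012); Uschmajew (2012) treats the unpenalized case. The spectral step of the initializer is standard (see Löffler et al., 2021).

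Section 2 gives the model and Section 3 the algorithm. Section 4 states the main theorem and compares it with (1). Section 5 treats optimality and initialization, and Section 6 discusses limitations. All proofs are in the supplement.

## 2 Model and problem

### 2.1 Notation and tensor algebra

We identify a tensor in $\mathbb R^{d_1\times\cdots\times d_M}$, where $M,d_m\ge2$, with its vectorization in $\mathbb R^d$. Its mode-$m$ unfolding is $X_{(m)}$, and $\circ$ is the outer product. Kronecker products are ordered so that the $m$th factor acts on mode $m$. Such a product does not increase CP rank.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the spectral norm, and $\|\cdot\|_{1,\rm off}$ the off-diagonal $\ell_1$ norm. We write $\langle x,y\rangle_W=x^\top Wy$, with norm $\|\cdot\|_W$.

### 2.2 Heterogeneous tensor mixture model

We observe $X_1,\dots,X_n$, where the pairs $(X_i,z_i)$ are i.i.d., $P(z_i=k)=\pi_k^*$ for $k\in[K]$, $K\ge 2$, and $X_i\mid z_i=k\sim N(U_k^*,\Sigma_k^*)$. The parameters have the form
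$$
U_k^*=\sum_{r=1}^R\omega^*_{k,r}\,\beta^*_{k,r,1}\circ\cdots\circ\beta^*_{k,r,M},\qquad
\Omega_k^*=(\Sigma_k^*)^{-1}=\eta_k^*\bigotimes_{m=1}^M\Omega^*_{k,m}.
$$
Each $\beta^*_{k,r,m}$ is a unit vector with at most $s_1$ nonzero entries. Each $\Omega^*_{k,m}$ has trace $d_m$, inverse $\Sigma^*_{k,m}$, and at most $s_2$ nonzero off-diagonal entries. We write $\theta_k=(U_k,\Omega_k)$, with density $f(\cdot\mid\theta_k)$, and $\Theta$ for the whole parameter.

The separation is
$$
\Delta_{jk}^2=\|U_j^*-U_k^*\|^2+\|\Omega_j^*-\Omega_k^*\|^2,\qquad\Delta=\min_{j\ne k}\Delta_{jk}.
$$
For bounded spectra, $\Delta_{jk}^2$ is of the order of the Kullback–Leibler divergence between the components. We measure error by
$$
D(\Theta,\Theta^*)=\max_{k,r,m}\Big\{\|\beta_{k,r,m}-\beta^*_{k,r,m}\|,\ \Big|\frac{\omega_{k,r}}{\omega^*_{k,r}}-1\Big|,\ \Big|\frac{\eta_k}{\eta^*_k}-1\Big|,\ \frac{\|\Omega_{k,m}-\Omega^*_{k,m}\|}{\|\Omega^*_{k,m}\|}\Big\}.
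$$
CZS normalize the precision factors by the Frobenius norm instead of the trace. Their distance agrees with $D$ up to constant factors.

## 3 High-dimensional ECM estimation

The algorithm uses a penalty $\lambda$, a spectral bound $\kappa$, a number of sweeps $L$, and a switch $\chi\in\{0,1\}$. It starts from membership probabilities $\tau^{(0)}_{ik}$, CP parameters $\omega^{(0)}_{k,r},\beta^{(0)}_{k,r,m}$, and identity precision matrices.

**Algorithm 1.** For $t=1,2,\dots$, set $\tau=\tau^{(t-1)}$ and perform the following steps.

**HCM-step.** For each $k$:

1. Put $n_k=\sum_i\tau_{ik}$, $\pi_k=n_k/n$ and $\bar X_k=n_k^{-1}\sum_i\tau_{ik}X_i$. Let $W$ be the current $\Omega_k$ if $\chi=1$, and $W=I$ if $\chi=0$.

2. Repeat the following sweep $L$ times. For $r=1,\dots,R$, let $U_{k,-r}$ be the current mean without its $r$th term. For $m=1,\dots,M$, minimize
$$
\tfrac12\|\bar X_k-U_{k,-r}-\beta_{k,r,1}\circ\cdots\circ b\circ\cdots\circ\beta_{k,r,M}\|_W^2+\lambda\|b\|_1\tag{2}
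$$
over the mode-$m$ vector $b$, and set $\omega_{k,r}=\|b\|$, $\beta_{k,r,m}=b/\|b\|$. After mode $M$, refit $\omega_{k,r}$ by minimizing $\|\bar X_k-U_k\|_W^2$.

3. Let $B_m(\Omega)$ be the current $\bigotimes_{m'}\Omega_{k,m'}$ with its $m$th factor replaced by $\Omega$. Treat the scale as a mode $m=0$, with $d_0=1$ and $B_0(\eta)=\eta\bigotimes_{m'}\Omega_{k,m'}$. For $m=1,\dots,M$ and then $m=0$, let $\tilde\Omega$ minimize
$$
\frac1{n_k}\sum_i\tau_{ik}\|X_i-U_k\|^2_{B_m(\Omega)}-\frac d{d_m}\log\det\Omega+\lambda\sqrt{\frac d{d_m}}\|\Omega\|_{1,\rm off}\tag{3}
$$
over $\kappa^{-1}I\preceq\Omega\preceq\kappa I$. Set $\Omega_{k,m}=d_m\tilde\Omega/\operatorname{tr}\tilde\Omega$ if $m\ge1$, and $\eta_k=\tilde\Omega$ if $m=0$.

Call the result $\Theta^{(t)}$.

**E-step.** Set $\tau^{(t)}=\tau(\Theta^{(t)})$, where $\tau_{ik}(\Theta)=\pi_kf(X_i\mid\theta_k)/\sum_l\pi_lf(X_i\mid\theta_l)$. Set $\hat z_i^{(t)}=\arg\max_k\tau^{(t)}_{ik}$.

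**Connection to HECM.** With $\chi=1$, these are the conditional maximizations of CZS, with all penalty levels determined by one number $\lambda$. Apart from the normalization and the form of the start, there are two changes. The mean updates are repeated, an option that CZS mention. Also, (3) has an eigenvalue constraint, which keeps the problem convex and is inactive after a good start. The variant $\chi=0$ turns (2) into soft thresholding and has a slightly better guarantee.

## 4 Theoretical analysis

Throughout, $K,R,M$ and a constant $A\ge2$ are fixed, and $\kappa\ge2A^{M+1}$. Constants may depend on these five numbers. Let $\omega=\min_{k,r}\omega^*_{k,r}$.

**Condition 1.** We have $\pi_k^*\ge1/A$, $\omega^*_{k,r}\le A\omega$ and $1/A\le\omega\le A\sqrt d$. The scales $\eta_k^*$ and the eigenvalues of each $\Omega^*_{k,m}$ lie in $[1/A,A]$. Each matrix $(\beta^*_{k,1,m},\dots,\beta^*_{k,R,m})$ has $R$th singular value at least $1/A$. If $R>1$, then $M\ge3$.

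The singular value bound replaces the incoherence assumption of CZS, under which inner products between factors tend to zero. For $M=2$ and $R>1$, the factors are not identifiable.

**Condition 2.** For a large constant $C_0$,
$$
\Delta^2\ge C_0\Big(1+\frac pn\Big),\qquad n\omega^2\ge C_0(s_1\log d+\chi d_{\max}),\qquad nd\ge C_0d_{\max}\min(p,d_{\max}^2).
$$

The separation may come from the means, the covariances, or both.

Define the label loss $\mathcal L(\tau)=n^{-1}\sum_i\sum_{k\ne z_i}\tau_{ik}\Delta^2_{z_ik}$. Let $\bar\Delta^2=\Delta^2$ if $nd\ge C_0d_{\max}^3$, and $\bar\Delta^2=\min(\Delta^2,d/d_{\max})$ otherwise.

**Condition 3.** For a small constant $c_0$, we have $\mathcal L(\tau^{(0)})\le c_0\bar\Delta^2$. The initial factors are unit vectors, and for all $k,r,m$,
$$
\|\beta^{(0)}_{k,r,m}-\beta^*_{k,r,m}\|\le c_0,\qquad|\omega^{(0)}_{k,r}/\omega^*_{k,r}-1|\le c_0,\qquad\lambda\|\beta^{(0)}_{k,r,m}\|_1\le c_0\omega.
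$$

This need only hold for some ordering of the components and CP terms and some choice of signs, to which the conclusions then refer. If $\bar\Delta=\Delta$ and the $\Delta_{jk}$ are comparable, a constant fraction of the initial labels may be wrong in an arbitrary, data-dependent way. By Lemma 3, the label requirement is also met by one E-step from a fixed parameter that has bounded spectra, has $\pi_k\ge\pi_k^*/2$, and lies within a small multiple of $\Delta$ of the truth.

### 4.1 Theory on the full sample

**Theorem 1.** There are constants $\Lambda_0,L_0,c_0,c>0$, and for each $\Lambda\ge\Lambda_0$ constants $C_0,C$, such that the following holds. Assume Conditions 1 and 2, and take $\lambda=\Lambda\sqrt{(\log d)/n}$ and $L\ge L_0\log(nd)$. With probability at least $1-C/n-C/d$, for every start satisfying Condition 3 and every $t\ge1$,
$$
\max_k\big\{|\pi_k^{(t)}-\pi_k^*|+\|U_k^{(t)}-U_k^*\|+\|\Omega_k^{(t)}-\Omega_k^*\|\big\}\le C\Big(2^{-t}\Delta+\sqrt{\frac pn}\Big),\tag{4}
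$$
$$
D(\Theta^{(t)},\Theta^*)\le\underbrace{C2^{-t}\Delta}_{\text{computational error}}+\underbrace{C\Big(\frac1\omega\sqrt{\frac{s_1\log d}n}+\sqrt{\frac p{nd}}+\frac{\mathcal E}\omega\Big)}_{\text{statistical error}},\tag{5}
$$
$$
\frac1n\#\{i:\hat z_i^{(t)}\ne z_i\}\le C\Big(4^{-t}+e^{-c\Delta^2}+\frac p{n\Delta^2}\Big),\tag{6}
$$
where
$$
\mathcal E=\Big(e^{-c\Delta^2}+\frac1\Delta\sqrt{\frac pn}+\frac{\chi d_{\max}}{\sqrt{nd}}\Big)\sqrt{\frac pn}.
$$
If also $nd\ge C_0d_{\max}p$ and $\mathcal L(\tau^{(0)})\le c_0d/d_{\max}$, then the constraint in (3) never binds.

*Statistical errors.* Since $\Delta\le C\sqrt d$, the statistical error dominates after $O(\log(nd))$ iterations. The remainder $\mathcal E$ affects only the CP parameters. For $\chi=0$, it is absorbed by the first statistical term once $\Delta^2\ge C\{\log d+p^2/(ns_1\log d)\}$. By (6), all labels are eventually recovered if $\Delta^2\ge C(p+\log n)$.

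*Few samples.* Take $q\times q\times q$ tensors with $s_2=O(q)$ and $\chi=0$. A sufficiently large constant $n$ satisfies Condition 2 if $\Delta^2\gtrsim q\log q$ and $\omega^2\gtrsim s_1\log q$. The theorem of CZS needs $n\gtrsim Tq\log q$ and, as shown next, $\Delta^2\gtrsim q^3$.

### 4.2 Comparison with the sample-splitting theorem

CZS assume their separability condition with a parameter $\gamma\le C'/d_{\max}$. In their parametrization, the last precision factor carries the scale. By the definition of their weights $W_{ikl}$, the condition implies
$$
E\Big[\sqrt{d_{\max}}\,\|\nabla_{\Omega_{l,M}}\log f(X_i\mid\theta_l)\|\,\|\nabla_{\beta_{j,1,1}}\log f(X_i\mid\theta_j^*)\|\,\tau_{ij}(\Theta)\tau_{il}(\Theta)\Big]\le\gamma\tag{7}
$$
for all $j\ne l$ and all $\Theta$ within their distance $1/2$ of $\Theta^*$.

**Proposition 1.** Under Condition 1, if (7) holds with $\gamma\le C'/d_{\max}$ and $d$ is large enough, then $\Delta^2\ge cd$.

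In particular, their theorem excludes mixtures with a common covariance and $\omega^2=o(d)$.

Under Condition 1, the hypotheses of CZS thus give $\Delta^2\gtrsim d$ and $n\gtrsim p$, and so imply Condition 2 up to constants. They also give
$$
\mathcal E\lesssim\sqrt{p/(nd)}+\chi d_{\max}/\sqrt{nd}.
$$
Hence $\mathcal E$ can be dropped from (5) in their regime if $\chi=0$, and also if $\chi=1$ and $d\gtrsim d_{\max}^2$. The bound (5) then improves the first term of (1) by $\sqrt T$, and the second by at least a constant times $\sqrt{Td/d_{\max}}$.

### 4.3 Proof outline and key technical challenges

We avoid uniform concentration of the conditional $Q$ functions. Instead, we split the memberships as $\tau(\Theta^*)+w$ and treat $w$ as arbitrary. Averages weighted by $\tau(\Theta^*)$ concentrate as if the labels were known. The effect of $w$ is controlled by an inequality that holds for all weight vectors at once (Lemma 1).

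Three further issues arise. First, when $n\ll p$, the heavy tails of quadratic forms threaten a union bound. They are harmless because changing one Kronecker factor produces a matrix whose spectral norm is at most of order $\sqrt{d_{\max}/d}$ times its Frobenius norm. Second, early iterates need not be sparse under a fixed penalty. We track squared error and penalized $\ell_1$ error together, so that their complexity shrinks with their error (Lemma 2). Third, without incoherence a single mean update need not contract, so we prove contraction over a whole sweep (Lemma 5).

## 5 Optimality and initialization

### 5.1 Minimax lower bound

Let $\mathcal P$ be the set of parameters with the given $s_1,s_2,\omega$ that satisfy Condition 1 and $\Delta\ge\sqrt d/K$.

**Theorem 2.** Fix $\gamma_0\in(0,1)$ and let $A\ge K$. Suppose that $\mathcal P$ is nonempty, $2\le s_1\le d_{\max}^{1-\gamma_0}$, $s_2\le d_{\max}^{2-\gamma_0}$, $n\omega^2\ge s_1\log d$ and $nd\ge d_{\max}p$. There is $c>0$, depending also on $\gamma_0$, such that for large $d$, even if the labels are observed,
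$$
\inf_{\hat U}\sup_{\mathcal P}P\Big(\|\hat U-U_1^*\|\ge c\sqrt{\tfrac{s_1\log d}n}\Big)\ge\tfrac12,\qquad
\inf_{\hat\Omega}\sup_{\mathcal P}P\Big(\|\hat\Omega-\Omega_1^*\|\ge c\sqrt{\tfrac pn}\Big)\ge\tfrac12.
$$

Thus (4) is optimal. When $D\le1$, we have $\|U_1-U_1^*\|\le C\omega D$ and $\|\Omega_1-\Omega_1^*\|\le C\sqrt d\,D$. So the first two statistical terms of (5) are also optimal, logarithms included.

### 5.2 Convergence without a starting value

Section A describes a polynomial-time initializer. Put $\Xi=1+(d+d_{\max}^5/d)/n$ and $d_{\min}=\min_md_m$.

**Theorem 3.** In the setting of Theorem 1, with $C_0$ large enough, suppose also that
$$
\bar\Delta^2\ge C_0\Xi,\qquad C_0(d/d_{\min}+d_{\max}\log d)/n\le\omega^2\le Ad/d_{\max}.
$$
Then the initializer satisfies Condition 3 with probability at least $1-C/n-C/d$. Hence (4)–(6) hold with no assumption on a starting value.

For $q\times q\times q$ tensors and $n\ge C_0$, these conditions read $\Delta^2\gtrsim1+q^3/n$ and $q^2/n\lesssim\omega^2\lesssim q^2$.

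## 6 Discussion

Unknown labels do not destroy the large effective sample size that separable covariances provide. Our result has some limitations. It assumes $\omega\ge1/A$, and its constants depend on $K,R,M$ in an unspecified way. The radius $c_0$ is a small constant, whereas CZS state radius $1/2$ for $R=1$. Near the weakest permitted separation, $\mathcal E$ may exceed the rate at which the means could be estimated with known labels. We do not claim that the term $p/n$ in Condition 2 is necessary, that (6) is sharp, or that the conditions of Theorem 3 are the weakest possible.

# Supplementary Materials

We describe the initializer, state the technical lemmas, prove the main results, and then prove the lemmas.

## A Implementation details

**Initial labels.** Form the matrix $Y$ whose $i$th row is
$$
Y_i=\Big(X_i,\ \big(\sqrt{d_m/d}\;X_{i(m)}X_{i(m)}^\top\big)_{m\in[M]}\Big).
$$
Let $\hat Y$ be its best rank-$K$ approximation. Choose as centers the $K$ rows of $\hat Y$ that minimize the $K$-means cost for the rows of $\hat Y$. Let $\tau^{(0)}$ assign each row to its nearest center.

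**Initial factors.** Compute $\bar X_k$ from $\tau^{(0)}$. Let $P_m$ project onto the top $R$ left singular vectors of $\bar X_{k(m)}$, and put $\hat U=(\bigotimes_mP_m)\bar X_k$. Fix a small constant $\vartheta$. Return the $R$-term CP tensor closest to $\hat U$ among those whose factors lie in $\vartheta$-nets of the unit spheres of the ranges of the $P_m$, and whose weights are multiples of $\vartheta\|\hat U\|$ in $(0,\kappa\|\hat U\|]$. The number of candidates is bounded by a constant.

## B Technical lemmas

In Sections B and D, Conditions 1 and 2 hold, and $\Lambda$ and $\Delta$ exceed a large constant. The constants $c,C$ do not depend on $\Lambda,c_0,C_0$. Put $\zeta=\sqrt{d_{\max}/d}$ and $\varepsilon=\Lambda\sqrt{p/n}$, so that
$$
\max\big(\lambda\sqrt{s_1},\ \lambda\sqrt{s_2},\ \Lambda\sqrt{d_{\max}/n}\big)\le\varepsilon,\qquad\zeta\sqrt{d_{\max}/n}\le1.\tag{B1}
$$
For $u\in\mathbb R^n$, let $|u|_q=(n^{-1}\sum_i|u_i|^q)^{1/q}$, which increases with $q$. Write $\tau^*=\tau(\Theta^*)$, and $E_k$ for expectation under component $k$.

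### B.1 Concentration lemmas

For a symmetric $d\times d$ matrix $B$ and $v\in\mathbb R^d$, define
$$
\phi_k(x)=(x-U_k^*)^\top B(x-U_k^*)-\operatorname{tr}(B\Sigma_k^*)+\langle v,x-U_k^*\rangle,
$$
$$
\xi_i(B,v)=\phi_{z_i}(X_i),\qquad Z_k(B,v)=\frac1n\sum_i\tau^*_{ik}\phi_k(X_i).
$$

**Lemma 1.** Fix $(B,v)$ with $\|B\|+\|v\|\le\sigma$ and $\|B\|_{\rm op}\le b\le\sigma$, and let $a\ge1$. With probability at least $1-Ce^{-a}$, for all $k$ and all $u\in[0,1]^n$,
$$
|Z_k(B,v)|\le C\big(\sigma\sqrt{a/n}+ba/n\big),\tag{P1}
$$
$$
\frac1n\sum_iu_i|\xi_i(B,v)|\le C\big(\sigma|u|_{4/3}+\sigma|u|_2\sqrt{a/n}+ba/n\big),\tag{P2}
$$
$$
|\xi(B,v)|_2\le C\big(\sigma+\sigma\sqrt{a/n}+ba/\sqrt n\big).\tag{P3}
$$

Call $\rho\ge\varepsilon$ *admissible* if $\rho\le1/\zeta$ or $nd\ge\Lambda^2d_{\max}^3$. Let $\mathcal O_{k,m}(\rho)$ be the set of symmetric $\Omega$ with trace $d_m$ and eigenvalues in $[\kappa^{-2},\kappa^2]$ for which $h=\sqrt{d/d_m}\,(\Omega-\Omega^*_{k,m})$ satisfies $\|h\|\le\rho$ and $\lambda\|h\|_{1,\rm off}\le\rho^2$.

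**Lemma 2.** With probability at least $1-C/n-C/d$, the following hold for all $k$ and all $u\in[0,1]^n$.

(a) For every $v$ of CP rank at most $4R$, (P1) and (P2) hold for $(0,v)$ with $\sigma=\|v\|$, $b=0$ and $a=d_{\max}$.

(b) For all unit vectors $v_m$ and $W^*\in\{I,\Omega_k^*\}$, they hold for $(0,W^*(v_1\circ\cdots\circ v_M))$ with $\sigma=1$, $b=0$ and $a=\max_m\|v_m\|_1^2\log d$.

(c) Let $\rho$ be admissible, $0\le m\le M$, and $h$ any symmetric $d_m\times d_m$ matrix. Let $B=B_m(\sqrt{d_m/d}\,h)$, where each other factor is any member of $\mathcal O_{k,m'}(\rho)\cup\{I\}$. With $\sigma=\|h\|+\lambda\|h\|_{1,\rm off}/\rho$,
$$
|Z_k(B,0)|\le\frac{C\sigma\rho}\Lambda,\qquad\frac1n\sum_iu_i|\xi_i(B,0)|\le C\sigma\Big(|u|_{4/3}+\frac{|u|_2\rho}\Lambda+\frac{\min(1,\rho)\rho}{\Lambda^2}\Big).
$$

(d) $|n^{-1}\sum_i\tau^*_{ik}-\pi_k^*|\le\min\{\sqrt{(\log d)/n},\ \pi_k^*/4\}$.

For normal laws whose precision eigenvalues lie in a fixed compact subset of $(0,\infty)$, a second-order expansion of $\log\det$ gives
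$$
\mathrm{KL}(\theta\,\|\,\theta')\asymp\|U-U'\|^2+\|\Omega-\Omega'\|^2.\tag{B2}
$$
Call $\Theta$ *regular* if, for all $k$, we have $\pi_k\ge\pi_k^*/2$, the eigenvalues of $\Omega_k$ lie in $[\kappa^{-2M-1},\kappa^{2M+1}]$, and $\|U_k-U_k^*\|+\|\Omega_k-\Omega_k^*\|\le c_2\Delta$.

For $z_i=j$ and $l\ne j$, define the margin $\psi_{il}(\Theta)=\log\{\tau_{ij}(\Theta)/\tau_{il}(\Theta)\}$. By (B2), if $c_2$ is small, there is $c_1>0$ such that its mean at any regular $\Theta$ satisfies
$$
\bar\psi_{jl}(\Theta)=\log\frac{\pi_j}{\pi_l}+\mathrm{KL}(\theta_j^*\|\theta_l)-\mathrm{KL}(\theta_j^*\|\theta_j)\ge3c_1\Delta_{jl}^2.\tag{B3}
$$

**Lemma 3.** Fix a regular $\Theta$. With probability at least $1-K^2/n$, for all $j\ne l$, the set
$$
\{i:z_i=j,\ |\psi_{il}(\Theta)-\bar\psi_{jl}(\Theta)|>c_1\Delta_{jl}^2\}
$$
has at most $Cne^{-c\Delta_{jl}^2}$ elements, and $\mathcal L(\tau(\Theta))\le Ce^{-c\Delta^2}$.

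### B.2 One-step lemmas

The remaining lemmas are deterministic on the event $\mathcal G$ where Lemma 2 holds and Lemma 3 holds at $\Theta^*$.

Given memberships $\tau$, let $w=\tau-\tau^*$, and let $w^{jk}\in[0,1]^n$ have entries $|w_{ik}|1(z_i=j)$. Rows of $w$ sum to zero, so $w^{kk}\le\sum_{l\ne k}w^{kl}$. Call $\tau$ *$\delta$-accurate* if
$$
\Delta_{jk}|w^{jk}|_2\le\delta\quad\text{and}\quad\Delta_{jk}^2|w^{jk}|_1\le\delta+\delta^2\qquad\text{for all }j\ne k.
$$
Since $w_{ik}^2\le|w_{ik}|\le\tau_{ik}+\tau^*_{ik}$,
$$
\text{every }\tau\text{ is }\{\mathcal L(\tau)+\mathcal L(\tau^*)\}^{1/2}\text{-accurate}.\tag{B4}
$$
Let $W^*=\Omega_k^*$ if $\chi=1$ and $W^*=I$ if $\chi=0$. Define
$$
\nu(\tau)=\max_{j\ne k}\big\{|w^{jk}|_{4/3}+\|U_j^*-U_k^*\|\,|w^{jk}|_1\big\},\qquad\bar\nu=\lambda\sqrt{s_1}+\nu(\tau)+\sqrt{d_{\max}/n}\,\|W-W^*\|_{\rm op}.
$$
In Lemmas 4–6, $\tau$ is $\delta$-accurate with $\delta\le c\Delta$.

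**Lemma 4 (Weighted averages).** We have $\pi_k\ge\pi_k^*/2$, $|\pi_k-\pi_k^*|\le\varepsilon+C\delta$, and $\nu(\tau)\le C\min(\delta,\omega\delta/\Delta)$. Let $N_k=\bar X_k-U_k^*$. For $v$ of CP rank at most $4R$, and for unit vectors $v_m$,
$$
|\langle N_k,v\rangle|\le C\big\{\sqrt{d_{\max}/n}+\nu(\tau)\big\}\|v\|,\tag{B5}
$$
$$
|\langle N_k,v_1\circ\cdots\circ v_M\rangle_W|\le C\big(\Lambda^{-1}\lambda\max_m\|v_m\|_1+\bar\nu\big).\tag{B6}
$$

Fix $k$ and suppress it. A subscript $S^c$ restricts a vector to the complement of the support of the corresponding true factor. Put $q_{rm}=\lambda\omega_r^*\|(\beta_{r,m})_{S^c}\|_1$, and define $y\ge0$ by
$$
y^2=\sum_r(\omega_r-\omega_r^*)^2+\sum_{r,m}\big(\omega^2\|\beta_{r,m}-\beta^*_{r,m}\|^2+q_{rm}\big).
$$

**Lemma 5 (Mean updates).** There is a constant $\alpha_1>0$ such that, if $y+\bar\nu\le\alpha_1\omega$ before step 2, then $y+\|U_k-U_k^*\|\le C\bar\nu$ after it.

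**Lemma 6 (Precision updates).** Let $C_1$ be a sufficiently large constant, and $\Lambda\ge2C_1$. Suppose that $\delta\ge\varepsilon$, that $2C_1\delta$ is admissible, and that $\|U_k-U_k^*\|\le C\delta$. If the factors entering step 3 lie in $\mathcal O_{k,m}(2C_1\delta)\cup\{I\}$, then the updated factors lie in $\mathcal O_{k,m}(C_1\delta)$, and $\sqrt d\,|\eta_k-\eta_k^*|\le C_1\delta$.

Let $\mathcal B(\rho)$ be the set of $\Theta$ such that, for all $k$ and $m$, $U_k$ has CP rank at most $R$, $\pi_k\ge\pi_k^*/2$, $\eta_k\in[1/\kappa,\kappa]$, $\Omega_{k,m}\in\mathcal O_{k,m}(\rho)$, and
$$
\max\big\{|\pi_k-\pi_k^*|,\ \|U_k-U_k^*\|,\ \sqrt d\,|\eta_k-\eta_k^*|\big\}\le\rho.
$$
For such $\Theta$, changing one factor at a time writes $\Omega_k-\Omega_k^*$ as a sum of $M+1$ bounded multiples of matrices from Lemma 2(c), each with $\sigma\le2\rho$. In particular,
$$
\|\Omega_k-\Omega_k^*\|\le C\rho,\qquad\|\Omega_k-\Omega_k^*\|_{\rm op}\le C\min(1,\zeta\rho).\tag{B7}
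$$

**Lemma 7 (E-step).** Let $\rho\le c\Delta$ be admissible and $\Theta\in\mathcal B(\rho)$. Then $\tau(\Theta)$ is $C(\Delta^{-1}+\Lambda^{-1})\rho$-accurate, and
$$
\nu(\tau(\Theta))\le C\big(e^{-c\Delta^2}\rho+\rho^2/\Delta\big).
$$
The fraction of observations that $\Theta$ misclassifies is at most $C(e^{-c\Delta^2}+\rho^2/\Delta^2)$.

## C Proof of main results

### C.1 Proof of Theorem 1

We work on $\mathcal G$. We choose $C_1$ large, then $\Lambda_0$ large and $c_0$ small, and finally $C_0$ large given $\Lambda$. Put $\delta_0=\sqrt{2c_0}\,\bar\Delta$ and $\delta_t=\max(2^{-t}\delta_0,\varepsilon)$.

Condition 2 gives $p/n\le\bar\Delta^2/C_0$. Indeed, if $nd<C_0d_{\max}^3$, its last inequality forces $nd\ge C_0d_{\max}p$. Hence $\varepsilon\le\delta_0$. For small $c_0$ and $C_0\ge\Lambda^2$, every radius in $[\varepsilon,2C_1\delta_0]$ is admissible and at most $c\Delta$.

We show by induction that after iteration $t$:

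- $\tau^{(t)}$ is $\delta_t$-accurate;
- $y\le\alpha_1\omega/2$ for every component;
- the precision factors lie in $\mathcal O_{k,m}(2C_1\delta_t)\cup\{I\}$.

For $t=0$, Lemma 3 gives $\mathcal L(\tau^*)\le c_0\le c_0\bar\Delta^2$, so the first claim follows from (B4). Condition 3 gives $y^2\le Cc_0\omega^2$, and the factors are identities.

Assume the claims at $t$. By Lemma 4 and (B1), in iteration $t+1$,
$$
\bar\nu\le C\delta_t,\qquad\bar\nu\le\lambda\sqrt{s_1}+C\omega\delta_0/\Delta+C\chi\sqrt{d_{\max}/n}.
$$
By Condition 2 and the choice of constants, the second bound is an arbitrarily small multiple of $\omega$. Lemma 5 therefore gives $y\le C\bar\nu\le\alpha_1\omega/2$ and $\|U_k-U_k^*\|\le C\delta_t$. Lemmas 4 and 6 then give
$$
\Theta^{(t+1)}\in\mathcal B(C_1\delta_t).\tag{C1}
$$
This yields the third claim, since $\delta_t\le2\delta_{t+1}$. By Lemma 7, $\tau^{(t+1)}$ is $CC_1(\Delta^{-1}+\Lambda^{-1})\delta_t$-accurate, and this number is at most $\delta_t/2\le\delta_{t+1}$. The induction is complete.

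From now on, constants may depend on $\Lambda$. Bound (4) follows from (C1) and (B7), and (6) follows from Lemma 7. By (C1), the precision and scale entries of $D(\Theta^{(t)},\Theta^*)$ are at most $C\delta_{t-1}/\sqrt d$. By Lemma 5, the CP entries are at most $C\bar\nu/\omega$.

For $t=1$, we have $\bar\nu\le C\Delta$. For $t\ge2$, apply Lemma 7 and (B7) to $\Theta^{(t-1)}$ with $\rho=C_1\delta_{t-2}$:
$$
\bar\nu\le\lambda\sqrt{s_1}+C\rho\Big(e^{-c\Delta^2}+\frac\rho\Delta+\frac{\chi d_{\max}}{\sqrt{nd}}\Big)\le\lambda\sqrt{s_1}+C(2^{-t}\Delta+\mathcal E).
$$
Since $\omega\ge1/A$, this proves (5).

Under the two additional assumptions, the same argument works with $\bar\Delta^2=\min(\Delta^2,d/d_{\max})$. By (D7) below, each minimizer of (3) is then within $C\zeta\delta_0\le C\sqrt{c_0}$, in spectral norm, of a matrix with eigenvalues in $[2/\kappa,\kappa/2]$. It is therefore interior, and by convexity it is the unconstrained minimizer. ∎

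### C.2 Proof of Proposition 1

Choose $k,l$ with $\Delta_{kl}=\Delta$. For $s\in[0,1]$, obtain $\Theta_s$ from $\Theta^*$ by multiplying the last precision factor of component $l$ by $1+s/2$. Call that component $\theta_{l,s}$. Then (7) applies to $\Theta_s$, and
$$
\partial_s\tau_{il}=\sum_{j\ne l}\tau_{ij}\tau_{il}\,\partial_s\log f(X_i\mid\theta_{l,s}),\qquad|\partial_s\log f|\le C\sqrt{d_{\max}}\,\|\nabla_{\Omega_{l,M}}\log f\|.
$$
Put $V=\min_j\|\nabla_{\beta_{j,1,1}}\log f(X_i\mid\theta_j^*)\|$. Integrating (7) over $s$ gives $E[V|\tau_{il}(\Theta_1)-\tau^*_{il}|]\le C\gamma$.

The inner product of the $j$th gradient with $\beta^*_{j,1,1}$ is
$$
\omega^*_{j,1}\big\langle X_i-U_j^*,\ \Omega_j^*(\beta^*_{j,1,1}\circ\cdots\circ\beta^*_{j,1,M})\big\rangle.
$$
Given $z_i$, this is normal with variance at least $c$. So $P(V\le x)\le Cx$, and splitting at $x=\sqrt\gamma$ yields $E|\tau_{il}(\Theta_1)-\tau^*_{il}|\le C\sqrt\gamma$.

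We have $E[\tau^*_{il}g(X_i)]=\pi_l^*E_lg$ for bounded $g$. Hence
$$
C\sqrt\gamma\ge E\big[\tau^*_{il}\{\tau^*_{il}-\tau_{il}(\Theta_1)\}\big]\ge A^{-2}-E_l\tau_{il}(\Theta_1).
$$
Now $\tau_{il}(\Theta_1)\le\min(1,Ae^{-\psi})$, where $\psi=\log\{f(X_i\mid\theta_k^*)/f(X_i\mid\theta_{l,1})\}$. Under component $l$, $\psi$ is a Gaussian quadratic form with variance at most $C(d+\Delta^2)$. By (B2), its mean is at least $cd-C\Delta^2$. If $\Delta^2/d$ is below a small constant, Chebyshev's inequality gives $E_l\tau_{il}(\Theta_1)\le C/d$. This contradicts the last display for large $d$, because $\gamma\le C'd^{-1/M}$. ∎

### C.3 Proof of Theorem 2

We use Lemma 4.10 of Massart (2007): if $N\ge4s\ge4$, there are at least $\exp\{0.2\,s\log(N/s)\}$ unit vectors in $\mathbb R^N$, each $s$-sparse, with pairwise distances at least $1/\sqrt2$. Call this family $\mathcal V(N,s)$.

Let $d_1=d_{\max}$. Start from the parameter
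$$
\pi_k=1/K,\quad\omega_{k,r}=\omega,\quad\beta_{k,r,m}=e_r,\quad\Omega_{k,m}=I,\quad\eta_k=1+(k-1)/K.
$$
We perturb only component 1 and preserve $\operatorname{tr}\Omega_k=\eta_kd$. Comparing traces gives $\Delta\ge\sqrt d/K$ throughout. Let $c'$ be a small constant.

*Means.* Take $\beta_{1,1,1}=\sqrt{1-\epsilon^2}\,e_1+\epsilon x$, where $\epsilon^2=c's_1\log d/(n\omega^2)$ and $x\in\mathcal V(d_1-R,s_1-1)$ is placed on the last $d_1-R$ coordinates. The factors stay orthonormal. Distinct means are at distance $\asymp\omega\epsilon$, and the family has log-size at least $cs_1\log d$.

*Precisions.* Take $\Omega_{1,1}=I+\epsilon H_x$ with $\epsilon^2=c'pd_1/(nd)\le c'$.

- If $s_2\log d\le d_1$, let $N=\lfloor d_1/2\rfloor$, $x\in\mathcal V(N,\lfloor N/4\rfloor)$ and $H_x=\operatorname{diag}(x,-x)/\sqrt2$, padded with a zero if needed.
- Otherwise, let $x\in\mathcal V(\binom{d_1}2,\lfloor s_2/2\rfloor)$, and let $H_x$ be symmetric with zero diagonal and upper triangle $x/\sqrt2$.

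In both cases $\|H_x\|=1$, the parameters lie in $\mathcal P$, and distinct matrices $\Omega_1$ are at distance $\asymp\sqrt{c'p/n}$. Since $s_1\log d\le Cd_1$, the family has log-size at least $cp$.

By (B2), the divergence between the laws of two labeled samples is at most $Cc's_1\log d$ in the first family and $Cc'p$ in the second. For small $c'$, Fano's inequality gives both claims. ∎

### C.4 Proof of Theorem 3

**Step 1: separation of the features.** Let $\mu_k=E_kY_i$, and write $\Sigma_k^*=v_k\bigotimes_m\bar\Sigma_{k,m}$ with $\operatorname{tr}\bar\Sigma_{k,m}=d_m$. The first block of $\mu_k$ is $U_k^*$, and block $m$ is
$$
\sqrt{d/d_m}\,v_k\bar\Sigma_{k,m}+\sqrt{d_m/d}\,U^*_{k(m)}U^{*\top}_{k(m)}.
$$
Between components $j$ and $k$, the second term changes by at most $C\zeta\omega\|U_j^*-U_k^*\|\le C\|\mu_j-\mu_k\|$. So the first term also changes by at most $C\|\mu_j-\mu_k\|$. Taking traces gives the same bound for $\sqrt d\,|v_j-v_k|$. Changing one factor at a time then gives it for $\|\Sigma_j^*-\Sigma_k^*\|$. As the spectra are bounded, $\Delta_{jk}\le C\|\mu_j-\mu_k\|$.

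**Step 2: labels.** Let $\bar Y$ have rows $\mu_{z_i}$. The inner product of $Y_i-\mu_{z_i}$ with a unit vector $(v,h_1,\dots,h_M)$, where the $h_m$ are symmetric, is $\xi_i(B,v+2BU^*_{z_i})$. Here
$$
B=\sum_m\sqrt{d_m/d}\;I\otimes\cdots\otimes h_m\otimes\cdots\otimes I
$$
satisfies $\|B\|\le M$, $\|B\|_{\rm op}\le M\zeta$ and $\|BU_j^*\|\le C$. Apply (P3) over nets, with $a=Cd$ for linear forms and $a=Cd_{\max}^2$ for the quadratic forms $(B,0)$. Since $d_{\max}^2\le d+d_{\max}^5/d$, this gives $\|Y-\bar Y\|_{\rm op}^2\le Cn\Xi$ with probability at least $1-C/d$.

The matrix $\hat Y-\bar Y$ has rank at most $2K$ and spectral norm at most $2\|Y-\bar Y\|_{\rm op}$. So $\|\hat Y-\bar Y\|^2\le Cn\Xi$. Restricting the centers to rows at most doubles the optimal $K$-means cost. Hence the chosen centers $\hat\mu_k$ and labels $\hat z_i$ satisfy
$$
\sum_i\|\hat\mu_{\hat z_i}-\mu_{z_i}\|^2\le Cn\Xi.
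$$
With probability at least $1-C/n$, each true cluster has at least $n/(2A)$ members. Each $\mu_k$ is then within $C\sqrt\Xi$ of a center. By Step 1 and $\Delta^2\ge C_0\Xi$, this matching is a bijection. After relabeling,
$$
\mathcal L(\tau^{(0)})\le\frac Cn\sum_i\|\mu_{\hat z_i}-\mu_{z_i}\|^2\le C\Xi\le c_0\bar\Delta^2.
$$

**Step 3: factors.** By (B4) and Lemma 4, $\nu(\tau^{(0)})\le C\omega\sqrt\Xi/\Delta$. The proof of (B5), applied to an unfolding viewed as a tensor of order two, gives with probability at least $1-C/d$
$$
\|N_{k(m)}\|_{\rm op}\le C\big\{\sqrt{(d_m+d/d_m)/n}+\nu(\tau^{(0)})\big\}\le\vartheta\omega
$$
for large $C_0$. Hence $\|(I-P_m)U^*_{k(m)}\|_{\rm op}\le2\vartheta\omega$. Contracting the other modes with the dual vectors of Section D.5 gives $\|(I-P_m)\beta^*_{k,r,m}\|\le C\vartheta$. Also $\|(\bigotimes_mP_m)N_k\|\le\sqrt R\,\vartheta\omega$, so $\|\hat U-U_k^*\|\le C\vartheta\omega$.

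Contracting all modes gives $\omega^*_{k,r}\le A^M\|U_k^*\|\le\kappa\|\hat U\|$. Thus some candidate is within $C\vartheta\omega$ of $\hat U$, and $\|U_k^{(0)}-U_k^*\|\le C\vartheta\omega$.

In each mode, the factors of $U_k^{(0)}$ and $U_k^*$ span at most $2R$ dimensions. After an isometry in each mode and division by $\omega$, the two decompositions range over a compact set that does not depend on $n$ or the $d_m$. An $R$-term decomposition with linearly independent factors in each of $M\ge3$ modes is unique up to order and scaling (Kruskal, 1977; Sidiropoulos and Bro, 2000), and so is a rank-one decomposition. By compactness, for small $\vartheta$ the factors and relative weights agree to within $c_0$, after reordering and sign changes.

Finally, $\lambda\|\beta^{(0)}_{k,r,m}\|_1\le\lambda\sqrt{d_{\max}}\le c_0\omega$. ∎

## D Proof of technical lemmas

### D.1 Proof of Lemma 1

Diagonalizing the quadratic form gives $E_ke^{s\phi_k}\le e^{Cs^2\sigma^2}$ for $|s|b\le c$. By convexity, $e^{s\tau\phi}\le1-\tau+\tau e^{s\phi}$ for $\tau\in[0,1]$. Hence
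$$
Ee^{s\tau^*_{ik}\phi_k(X_i)}\le1-\pi_k^*+\pi_k^*E_ke^{s\phi_k}\le e^{Cs^2\sigma^2},
$$
and Chernoff's bound gives (P1).

The same moment bound gives $P\{|\xi_i|>C(\sigma\sqrt x+bx)\}\le2e^{-x}$. A standard normal $g$ satisfies $P(|g|>x)\ge ce^{-x^2}$. By quantile coupling, we may therefore assume that
$$
|\xi_i|\le C\{\sigma(1+|g_i|)+bg_i^2\},
$$
with $g_i$ i.i.d. standard normal.

By Markov's inequality, the set $\{g\in\mathbb R^n:|g|_8^8\le210\}$ has Gaussian measure at least $1/2$. By Gaussian isoperimetry (Ledoux, 2001), its Euclidean $\sqrt{2a}$-neighborhood has measure at least $1-e^{-a}$. On that event, $g=g'+g''$ with $|g'|_8\le C$ and $\sum_i(g_i'')^2\le2a$. Thus
$$
|\xi_i|\le C\sigma\{1+(g_i')^2\}+C\sigma|g_i''|+Cb(g_i'')^2.
$$
To obtain (P2), use Hölder's inequality with exponents $(4/3,4)$ on the first term, Cauchy–Schwarz on the second, and $u_i\le1$ on the third. For (P3), use $\sum_i(g_i'')^4\le4a^2$. ∎

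### D.2 Proof of Lemma 2

The unit ball of a $q$-dimensional normed space has a $1/2$-net of size at most $5^q$, and lies in twice the convex hull of that net. The left sides of (P1) and (P2) are seminorms of $(B,v)$. By multilinearity, a bound on all products of net points extends to products of convex hulls of the balls, at the cost of a constant. So a union bound applies whenever a constant multiple of $a$ exceeds the log-size of the nets.

We also use the following fact (Plan and Vershynin, 2013). A vector $x$ lies in $\|x\|+\|x\|_1/\sqrt s$ times the convex hull of the $s$-sparse vectors of norm at most one. To see this, sort the entries by magnitude and cut them into blocks of size $s$. The norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block.

Likewise, a symmetric $h$ lies in $(\|h\|+\|h\|_{1,\rm off}/\sqrt s)\operatorname{conv}\mathcal T(s)$. Here $\mathcal T(s)$ consists of the symmetric matrices of Frobenius norm at most one with at most $s$ nonzero off-diagonal pairs; the diagonal goes into the first block.

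(a) Nets of the Euclidean unit balls give the claim for rank one, with $a=Cd_{\max}$. Expanding in orthonormal bases of its mode spans writes a general $v$ as a sum of at most $(4R)^M$ rank-one tensors, each of norm at most $\|v\|$.

(b) For each integer $s\ge1$, use nets of the $s$-sparse unit balls with $a=Cs\log d$, and take a union bound over $s$. Then choose $s=\lceil\max_m\|v_m\|_1^2\rceil$.

(c) Suppose first that $\rho\le1/\zeta$, and let $s=\lceil\rho^2/\lambda^2\rceil$. Then $h\in\sigma\operatorname{conv}\mathcal T(s)$. A member of $\mathcal O_{k,m'}(\rho)$ differs from $\Omega^*_{k,m'}$ by an element of $2\zeta\rho\operatorname{conv}\mathcal T(s)$. So every other factor lies in $3\operatorname{conv}(\mathcal T(s)\cup\{\Omega^*_{k,m'},I\})$.

A product of these generators, with the factor $\sqrt{d_m/d}$ in mode $m$, has Frobenius norm at most $C$ and spectral norm at most $C\zeta$. The nets have log-size at most $C(s\log d+d_{\max})$. Take $a$ of this order, and a union bound over all integers $s\ge1$. Since $\rho\ge\varepsilon\ge\lambda$, we have $a\le Cn\rho^2/\Lambda^2$.

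If $\rho>1/\zeta$, use the Frobenius unit ball in mode $m$ and spectral-norm balls in the other modes. The same norm bounds hold, with $a=Cd_{\max}^2\le Cn/(\Lambda\zeta)^2$.

In both cases, (P1) and (P2) hold with $b=\zeta\sigma$ and $a/n=\bar\rho^2/\Lambda^2$, where $\bar\rho=\min(\rho,1/\zeta)$. The claim follows from $\zeta\bar\rho\le\min(1,\rho)$.

The failure probabilities in (a)–(c) sum to at most $C/d$. Part (d) is Hoeffding's inequality. ∎

### D.3 Proof of Lemma 3

For $z_i=j$, the centered margin is $\xi_i(B,v)$, where
$$
B=(\Omega_l-\Omega_j)/2,\qquad v=\Omega_l(U_j^*-U_l)-\Omega_j(U_j^*-U_j).
$$
Here $\|B\|+\|v\|\le C\Delta_{jl}$ and $\|B\|_{\rm op}\le C$. By the tail bound in Section D.1, each $i$ belongs to the stated set with probability $q\le2e^{-c\Delta_{jl}^2}$. By Chebyshev's inequality, the set has more than $n(q+\sqrt q)$ elements with probability at most $1/n$.

For the other indices with $z_i=j$, (B3) gives $\tau_{il}\le e^{-\psi_{il}}\le e^{-2c_1\Delta_{jl}^2}$. Multiplying by $\Delta_{jl}^2$ and summing gives the bound on $\mathcal L$. ∎

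### D.4 Proof of Lemma 4

Accuracy gives $|w^{jk}|_2\le\delta/\Delta_{jk}$ for $j\ne k$, and $|w^{kk}|_2\le K\delta/\Delta$. With Lemma 2(d), this proves the claims on $\pi_k$. The bound on $\nu$ follows from $\|U_j^*-U_k^*\|\le\min(\Delta_{jk},C\omega)$ and $\omega\ge1/A$.

Next,
$$
\pi_k\langle N_k,v\rangle=Z_k(0,v)+\frac1n\sum_iw_{ik}\xi_i(0,v)+\frac1n\sum_iw_{ik}\langle U^*_{z_i}-U_k^*,v\rangle.
$$
Lemma 2(a), with $u=w^{jk}$ for each $j$, gives (B5). In the same way, Lemma 2(b) gives (B6) with $W^*$ in place of $W$. The difference $(W-W^*)(v_1\circ\cdots\circ v_M)$ has rank at most two and is covered by (B5). ∎

### D.5 Proof of Lemma 5

Write $\mathsf E=U-U^*$ and $G=\frac12\|\mathsf E\|_W^2+\sum_{r,m}q_{rm}$. The eigenvalues of $W$ lie in $[c,C]$.

**Step 1: there is $\alpha_0>0$ such that $G\asymp y^2$ whenever $y\le\alpha_0\omega$.** The bound $\|\mathsf E\|\le Cy$ follows by changing one factor at a time.

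For the converse, Condition 1 provides dual vectors $a_{r,m}$ with $\|a_{r,m}\|\le A$ and $\langle a_{r,m},\beta^*_{r',m}\rangle=1(r=r')$. Let $u=\max_{r,m}\|\beta_{r,m}-\beta^*_{r,m}\|\le\alpha_0$. Contract $\mathsf E$ with $a_{r,m'}$ in all modes $m'\ne m$. The result has norm at most $C\|\mathsf E\|$. It equals a multiple of $\beta_{r,m}$, minus $\omega_r^*\beta^*_{r,m}$, plus a remainder. The remainder vanishes if $R=1$, and otherwise has norm at most $C\omega u^{M-1}\le C\omega u^2$.

The distance from $\beta^*_{r,m}$ to the line through $\beta_{r,m}$ is at least $\|\beta_{r,m}-\beta^*_{r,m}\|/\sqrt2$. So $\omega u\le C\|\mathsf E\|+C\omega u^2$, and $\omega u\le C\|\mathsf E\|$ for small $\alpha_0$. Contracting all modes then gives $|\omega_r-\omega_r^*|\le C(\|\mathsf E\|+\omega u)\le C\|\mathsf E\|$.

**Step 2: one update.** In the update of factor $(r,m)$, let $J$ be the isometry that inserts a vector in mode $m$ of $\beta_{r,1}\circ\cdots\circ\beta_{r,M}$. Let $b=\omega_r\beta_{r,m}$ be the old value, $b^+$ the minimizer of (2), and $\mathsf E^+=\mathsf E+J(b^+-b)$. Optimality gives, for every $b'$,
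$$
\langle\mathsf E^+-N,J(b^+-b')\rangle_W\le\lambda\|b'\|_1-\lambda\|b^+\|_1.
$$
Apply (B6), using $\lambda\|\beta_{r,m'}\|_1\le\bar\nu+y^2/\omega$, and bound $\ell_1$ norms on the true support by $\sqrt{s_1}$ times Euclidean norms. With $\iota=C/\Lambda\le1/2$ and $\mu=C(\bar\nu+y^2/\omega)$, we obtain
$$
\langle\mathsf E^+,J(b^+-b')\rangle_W+(1-\iota)\lambda\|b^+_{S^c}\|_1\le\mu\|b^+-b'\|+(1+\iota)\lambda\|b'_{S^c}\|_1.\tag{D1}
$$
For a weight refit, (D1) holds without the $\ell_1$ terms, with scalar $b$ and $Jb=b\,\beta_{r,1}\circ\cdots\circ\beta_{r,M}$.

Take $b'=b$ and put $x=\|b^+-b\|$. Since $2\langle\mathsf E^+,\mathsf E^+-\mathsf E\rangle_W=\|\mathsf E^+\|_W^2-\|\mathsf E\|_W^2+\|\mathsf E^+-\mathsf E\|_W^2$,
$$
\tfrac12\|\mathsf E^+\|_W^2+(1-\iota)\lambda\|b^+_{S^c}\|_1+cx^2\le\tfrac12\|\mathsf E\|_W^2+(1+\iota)\lambda\|b_{S^c}\|_1+C\mu^2.\tag{D2}
$$

**Step 3: decrease over a sweep.** Suppose a sweep starts with $\bar y=y+\bar\nu\le\alpha\omega$, where $\alpha$ is a small constant. As long as the current $y$ is at most $\alpha_0\omega$, (D2) gives $x^2+\lambda\|b^+_{S^c}\|_1\le C(y+\bar\nu)^2$. An update moves the weight by at most $x$ and the unit factor by at most $2x/\omega_r$. So each update multiplies $y+\bar\nu$ by at most a constant.

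A sweep has $R(M+1)$ updates. For small $\alpha$, it follows that throughout the sweep the updates are well defined and
$$
y\le C\bar y\le\alpha_0\omega,\qquad|\omega_r/\omega_r^*-1|\le C\alpha,\qquad\mu\le C(\bar\nu+\alpha\bar y).
$$
Let subscripts 0 and 1 denote the start and end of the sweep, and let $\bar x^2$ be the sum of $x^2$ over its updates. Each term $\lambda\|b_{S^c}\|_1$ or $\lambda\|b^+_{S^c}\|_1$ is within a factor $1\pm C\alpha$ of the old or new $q_{rm}$. Summing (D2) gives
$$
G_1+c\bar x^2\le G_0+C(\iota+\alpha)\bar y^2+C\bar\nu^2.\tag{D3}
$$

**Step 4: contraction.** Now use (D1) with $b'=\|b^+\|\beta^*_{r,m}$ in factor updates, and $b'=\omega_r^*$ in weight refits. Write $V=J(b^+-b')$, so that $\|V\|\le C\bar y$. At the end of the sweep, the error of the $r$th term is exactly
$$
(\omega_r-\omega_r^*)\,\beta_{r,1}\circ\cdots\circ\beta_{r,M}+\omega_r^*\sum_m\beta_{r,1}\circ\cdots\circ(\beta_{r,m}-\beta^*_{r,m})\circ\beta^*_{r,m+1}\circ\cdots\circ\beta^*_{r,M}.
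$$
The first summand is the $V$ of the weight refit. The summand for mode $m$ becomes the $V$ of update $(r,m)$ on replacing $\omega_r^*$ by $\|b^+\|$, and the true factors in later modes by the old iterates. This changes it by at most $C\bar y^2/\omega$. Hence $\|\sum V-\mathsf E_1\|\le C\alpha\bar y$.

Also, $\|\mathsf E^+-\mathsf E_1\|\le C\bar x$ for each update. Summing (D1) gives
$$
G_1\le C(\bar x+\bar\nu)\bar y+C(\iota+\alpha)\bar y^2.
$$
By Step 1, $\bar y^2\le C(G_0+\bar\nu^2)$. For small $\iota+\alpha$, therefore, $G_1\le G_0/4+C(\bar x^2+\bar\nu^2)$. Eliminating $\bar x^2$ by (D3), and decreasing $\iota+\alpha$ further, gives for some constant $C_*$
$$
(1+C_*)G_1\le(\tfrac12+C_*)G_0+C\bar\nu^2.
$$
Iterating, $y\le C(e^{-c\ell}y_0+\bar\nu)$ after $\ell$ sweeps, where $y_0$ is the value before step 2. For small $\alpha_1$, this preserves the hypothesis $\bar y\le\alpha\omega$ of every sweep. Finally, $y_0\le A\sqrt d$ and $\bar\nu\ge n^{-1/2}$, so $e^{-cL}y_0\le\bar\nu$ for large $L_0$. ∎

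### D.6 Proof of Lemma 6

Put $\rho=2C_1\delta$. Consider the update of mode $m$ when the other factors lie in $\mathcal O_{k,m'}(\rho)\cup\{I\}$. Set $\Omega^*_{k,0}=\Sigma^*_{k,0}=1$ and
$$
\varsigma=\eta_k^*\prod_{m'\in[M]\setminus\{m\}}\frac{d_{m'}}{\operatorname{tr}(\Omega_{k,m'}\Sigma^*_{k,m'})}.
$$
By the trace normalization, each ratio lies in $[1/A,A]$. So $\varsigma\Omega^*_{k,m}$ has eigenvalues in $[2/\kappa,\kappa/2]$ and is feasible. Let
$$
H=\tilde\Omega-\varsigma\Omega^*_{k,m},\qquad h=\sqrt{d/d_m}\,H,\qquad B=B_m(H).
$$
Then $\|B\|\le C\|h\|$ and $\|B\|_{\rm op}\le C\min(1,\zeta\|h\|)$. Moreover, $\operatorname{tr}(B\Sigma_k^*)=(d/d_m)\operatorname{tr}(H\Sigma^*_{k,m})/\varsigma$.

The function $-\log\det$ is $\kappa^{-2}$-strongly convex on the feasible set. Comparing (3) at $\tilde\Omega$ and at $\varsigma\Omega^*_{k,m}$ gives
$$
c\|h\|^2+\lambda\|h\|_{1,\rm off}\le2\lambda\sqrt{s_2}\,\|h\|+|Z|,\tag{D4}
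$$
where $Z=n_k^{-1}\sum_i\tau_{ik}(X_i-U_k)^\top B(X_i-U_k)-\operatorname{tr}(B\Sigma_k^*)$.

With $\mathsf E=U_k-U_k^*$ and $F_j=U_j^*-U_k^*$, expanding the squares gives
$$
\begin{aligned}
Z={}&\mathsf E^\top B\mathsf E-2\langle N_k,B\mathsf E\rangle+\pi_k^{-1}Z_k(B,0)\\
&+\frac1{n_k}\sum_iw_{ik}\Big[\xi_i(B,0)+2\xi_i(0,BF_{z_i})+F_{z_i}^\top BF_{z_i}+\operatorname{tr}\{B(\Sigma^*_{z_i}-\Sigma_k^*)\}\Big].
\end{aligned}\tag{D5}
$$
We bound the terms in turn, using $\pi_k\ge c$. The last three terms in the bracket vanish when $z_i=k$.

- By (B5) and (B1), the two terms containing $\mathsf E$ contribute at most $C\delta^2$.
- By Lemma 2(c), the terms $Z_k(B,0)$ and $\xi_i(B,0)$ contribute at most $C(\|h\|+\lambda\|h\|_{1,\rm off}/\rho)(\rho/\Lambda+\delta/\Delta)$.
- By Lemma 2(a) and (B1), the terms $\xi_i(0,BF_j)$ contribute at most $C\zeta\|h\|\Delta_{jk}|w^{jk}|_2(1+\sqrt{d_{\max}/n})\le C\delta\|h\|$.
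- The terms $F_j^\top BF_j$ contribute at most $C\min(1,\|h\|)\Delta_{jk}^2|w^{jk}|_1\le C(\delta\|h\|+\delta^2)$.
- The trace terms contribute at most $C\|h\|\Delta_{jk}|w^{jk}|_1\le C\delta\|h\|$.

Therefore
$$
|Z|\le C(\delta+\rho/\Lambda)\|h\|+C(\Lambda^{-1}+\Delta^{-1})\lambda\|h\|_{1,\rm off}+C\delta^2.\tag{D6}
$$
Here $\rho/\Lambda\le\delta$, the coefficient of $\lambda\|h\|_{1,\rm off}$ is at most $1/2$, and $\lambda\sqrt{s_2}\le\delta$. So (D4) gives
$$
\|h\|^2+\lambda\|h\|_{1,\rm off}\le C\delta^2,\tag{D7}
$$
with $C$ independent of $C_1$.

For $m\ge1$, let $\tilde\varsigma=\operatorname{tr}\tilde\Omega/d_m\in[1/\kappa,\kappa]$. Then $|\tilde\varsigma-\varsigma|\le\|h\|/\sqrt d$, and the normalized factor satisfies
$$
\Omega_{k,m}-\Omega^*_{k,m}=\{H+(\varsigma-\tilde\varsigma)\Omega^*_{k,m}\}/\tilde\varsigma.
$$
We have $\|\Omega^*_{k,m}\|\le A\sqrt{d_m}$ and $\|\Omega^*_{k,m}\|_{1,\rm off}\le A\sqrt{s_2d_m}$. So (D7) puts $\Omega_{k,m}$ in $\mathcal O_{k,m}(C\delta)$. For $C_1\ge C$, the argument can then be repeated for the next mode.

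For $m=0$, (D7) gives $\sqrt d\,|\eta_k-\varsigma|\le C\delta$. The updated factors give
$$
|\varsigma-\eta_k^*|\le C\sum_{m'}\|\Omega_{k,m'}-\Omega^*_{k,m'}\|/\sqrt{d_{m'}}\le C\delta/\sqrt d.
$$
Taking $C_1$ large completes the proof. ∎

### D.7 Proof of Lemma 7

By (B7), $\Theta$ is regular. Fix $j$. All indices $i$ below have $z_i=j$, and all vectors $u\in[0,1]^n$ are supported on such indices. Put $\rho_1=\min(1,\rho)$.

**Step 1: perturbation of the margins.** For $l\ne j$, write
$$
\psi_{il}(\Theta)=\bar\psi_{jl}(\Theta)+\xi^*_{il}+\tilde\xi_{il},
$$
where $\xi^*_{il}$ is the centered margin at $\Theta^*$. Then $\tilde\xi_{il}=\xi_i(Q_l/2,v_l)-\xi_i(Q_j/2,v_j)$, with
$$
Q_l=\Omega_l-\Omega_l^*,\qquad v_l=\Omega_l(U_j^*-U_l)-\Omega_l^*(U_j^*-U_l^*).
$$
Let $\Gamma\ge\Delta_{jl}$. Since $\max(1,\rho)\le\Gamma$, we have $\rho\le\rho_1\Gamma$. The tensors $v_l$ and $v_j$ have rank at most $4R$ and, by (B7), norm at most $C\rho_1\Gamma$. Lemma 2(a), Lemma 2(c) and (B1) give
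$$
\frac1n\sum_iu_i|\tilde\xi_{il}|\le C\rho_1\Big(\Gamma|u|_{4/3}+\frac{\Gamma\rho|u|_2}\Lambda+\frac{\rho^2}{\Lambda^2}\Big).\tag{D8}
$$
Next, $2\{\mathrm{KL}(\theta_j^*\|\theta_l)-\mathrm{KL}(\theta_j^*\|\theta_l^*)\}$ equals
$$
\operatorname{tr}\{Q_l(\Sigma_j^*-\Sigma_l^*)\}+\{\operatorname{tr}(Q_l\Sigma_l^*)-\log\det(\Omega_l\Sigma_l^*)\}+\{\|U_j^*-U_l\|^2_{\Omega_l}-\|U_j^*-U_l^*\|^2_{\Omega_l^*}\}.
$$
By (B7), these three terms are at most $C\rho\Gamma$, $C\rho^2$ and $C\rho\Gamma^2$ in absolute value. The other terms in (B3) change by at most $C(\rho+\rho^2)$. So $\gamma_{il}=|\psi_{il}(\Theta)-\psi_{il}(\Theta^*)|$ is at most $C\rho\Gamma^2+|\tilde\xi_{il}|$, and
$$
\frac1n\sum_iu_i\gamma_{il}\le C\big(\Gamma^2\rho|u|_{4/3}+\Gamma\rho^2|u|_2+\rho^3\big).\tag{D9}
$$

**Step 2: exceptional observations.** Let
$$
I_l^*=\{i:|\xi^*_{il}|>c_1\Delta_{jl}^2\},\qquad I_l=\{i:|\tilde\xi_{il}|>c_1\Delta_{jl}^2\},
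$$
with sizes $nf_l^*$ and $nf_l$. Lemma 3 gives $f_l^*\le Ce^{-c\Delta_{jl}^2}$. Apply (D8) to the indicator of $I_l$, with $\Gamma=\Delta_{jl}$:
$$
c_1\Gamma^2f_l\le C\rho_1\big(\Gamma f_l^{3/4}+\Gamma\rho f_l^{1/2}/\Lambda+\rho^2/\Lambda^2\big).
$$
One of the three terms on the right is at least a third of the left side. In each case,
$$
\Delta_{jl}^2f_l\le C\rho_1\rho^2(\Delta^{-2}+\Lambda^{-2}).\tag{D10}
$$
By (B3), an observation outside all the sets $I_l\cup I_l^*$ has positive margins and is classified correctly. This proves the last assertion of the lemma.

**Step 3: change in the memberships.** Interpolate the margins linearly between their values at $\Theta^*$ and at $\Theta$, and let $\tau_{il}(s)$ be the resulting memberships. Put $a_{il}=1$ on $I_l^*$ and $a_{il}=e^{-c_1\Delta_{jl}^2}$ elsewhere. By (B3), $\bar\tau_{il}=\max_s\tau_{il}(s)$ is at most $a_{il}$ for $i\notin I_l$. Differentiating in $s$ gives, for $k\ne j$,
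$$
|w_{ik}|\le\bar\tau_{ik}\gamma_{ik}+\sum_{l\ne j}\bar\tau_{ik}\bar\tau_{il}\gamma_{il}.
$$
For each $l$, let $k'$ be whichever of $k$ and $l$ is farther from $j$, and put $\Gamma=\Delta_{jk'}$. Since $|w_{ik}|\le1$,
$$
|w_{ik}|\le2\sum_{l\ne j}\big\{1(i\in I_{k'})+u_i^{(l)}\big\},\qquad u_i^{(l)}=\min(1,a_{ik'}\gamma_{il}).\tag{D11}
$$
We claim that
$$
|u^{(l)}|_2\le Ce^{-c\Gamma^2}\rho.\tag{D12}
$$
Let $u'$ be the part of $u^{(l)}$ outside $I^*_{k'}$, and $u''$ the part inside it. We have $(u_i')^2\le e^{-c_1\Gamma^2}u_i'\gamma_{il}$. So (D9) and $\rho\le\Gamma$ give
$$
|u'|_2^2\le Ce^{-c_1\Gamma^2}\big(\Gamma^2\rho|u'|_2+\Gamma\rho^2\big),
$$
which proves (D12) for $u'$.

For $u''$, write $f^*=f^*_{k'}$. We have $(u_i'')^2\le u_i''\gamma_{il}$, and $|u''|_{4/3}\le(f^*)^{1/4}|u''|_2$ by Hölder's inequality. So (D9) gives
$$
|u''|_2^2\le C\Gamma^4\big\{(f^*)^{1/2}\rho^2+\rho^3\big\}.
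$$
Also $|u''|_2^2\le f^*$, and $\min(f^*,\rho^3)\le(f^*)^{1/3}\rho^2$. Hence $|u''|_2^2\le C\Gamma^4(f^*)^{1/3}\rho^2$, which completes the proof of (D12).

**Step 4: conclusion.** In every term of (D11), $\Delta_{jk}\le\Gamma$. So (D10) and (D12) give
$$
\Delta_{jk}|w^{jk}|_2\le C\rho(\Delta^{-1}+\Lambda^{-1}),\qquad\Delta_{jk}^2|w^{jk}|_1\le C\rho^2(\Delta^{-2}+\Lambda^{-2})+C\rho/\Delta.
$$
This is the claimed accuracy.

Finally, each term of (D11) contributes at most $C(f_{k'}^{3/4}+\Gamma f_{k'}+\Gamma|u^{(l)}|_2)$ to $\nu$. By (D10), $f_{k'}\le C\rho_1\rho^2/\Gamma^2$. Since $\rho_1^{3/4}\le\rho^{1/2}$, the first two terms are at most $C\rho^2/\Delta$. By (D12), the third is at most $Ce^{-c\Delta^2}\rho$. ∎
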